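# A semicircle law for maximum likelihood estimators of ordered cumulative incidence functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linearly ordered cumulative incidence functions (CIFs) of $k$ competing risks can be estimated by pointwise isotonic regression, as El Barmi and Mukerjee proposed, or by nonparametric maximum likelihood. We ask what the order restriction does to the maximum likelihood estimator when there are many risks. We consider $n$ uncensored, continuously distributed failure times, with $k\to\infty$ and $k=o(\sqrt n)$. If the CIFs are equal, the errors multiplied by $\sqrt n$ converge uniformly to the quantiles of a semicircle law. If they are proportional and within $O(n^{-1/2})$ of one another, the estimates repel like the eigenvalues of a random matrix. The fitted cause probabilities asymptotically solve a least squares problem with a logarithmic repulsion, and the fitted curves are given by a free convolution.

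## 1. Introduction

A competing risks observation is a pair $(T,\delta)$, consisting of a failure time and a cause in $\{1,\dots,k\}$. Let $T$ have the continuous distribution function $F$, and put $S=1-F$. The cumulative incidence function (CIF) of cause $j$ is $F_j(t)=P[T\le t,\ \delta=j]$. We are interested in estimation under the restriction

$$F_1\le F_2\le\cdots\le F_k. \tag{1.1}$$

El Barmi and Mukerjee [6] remarked that the nonparametric maximum likelihood estimator (NPMLE) for this problem was unknown. They isotonized the empirical CIFs at each $t$ instead, and showed that this reduces the asymptotic error where several CIFs agree. For stochastically ordered distributions with independent samples, the NPMLE was found by Brunk et al. [4] for two samples, and Feltz and Dykstra [7] gave an algorithm for more. Præstgaard and Huang [14] derived its limit law for one and two samples. Rojo and Ma [15] and Park et al. [13] found that pointwise estimators often do better in simulations. We know of no earlier determination of the limiting error of such an NPMLE when the number of curves grows.

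The purpose of this paper is to find that limit for equal and for nearly equal proportional CIFs. Pointwise isotonization lets neighboring curves merge. The likelihood makes merging expensive, because the curves must jump at different times, and so it pushes them apart. Although (1.1) links only neighbors, the resulting repulsion has long range and can be described explicitly, up to one universal constant.

Our method is stochastic homogenization, as in Dal Maso and Modica [5], with a free and a pinned cell problem as in Armstrong and Smart [1]. The cell problem is a many-curve relative of the Brownian taut string of Lifshits and Setterqvist [11]. The homogenized functional turns out to be the action that Matytsin [12] found for matrix integrals, whose minimizers Guionnet [8] related to free Brownian bridges. The profile in Theorem 2.2 also has the shape that arises for Brownian motions conditioned not to collide before a fixed time; see Katori and Tanemura [9]. Our problem involves neither matrices nor conditioning.

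In Section 2 we define the estimators and state the results. In Section 3 we rewrite the likelihood as an energy, and in Section 4 we study its Brownian analogue. In Section 5 we find the limit of the energy, and in Section 6 we minimize it. In Section 7 we treat the extreme curves. In Section 8 we compare the errors of the estimators, and Section 9 concludes.

## 2. Estimators and main results

Let $(T_i,\delta_i)$, $1\le i\le n$, be independent copies of $(T,\delta)$. Write $\hat F_j$ for the empirical CIFs and $\hat F_j^*$ for their pointwise isotonic regression with equal weights. The NPMLE maximizes $\prod_i\Delta F_{\delta_i}(T_i)$ over sub-distribution functions that satisfy (1.1) and have total mass at most 1. Here $\Delta$ denotes a jump.

Replacing each curve by the step function that agrees with it at the observed times preserves (1.1) and does not lower the likelihood. Hence there is a maximizer carried by the observed times. Let $(\tilde F_1,\dots,\tilde F_k)$ be any measurable choice of one.

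**Assumption A.** As $n\to\infty$, we have $k\to\infty$ and $k^2/n\to0$. The CIFs are $F_j=p_jF$, with $p_1\le\dots\le p_k$. The numbers $\theta_j=\sqrt n\,(p_j-1/k)$ are bounded uniformly in $j$ and $n$, and $\theta_{\lceil kx\rceil}\to\theta(x)$ for almost every $x\in(0,1)$.

For a nondecreasing $w\in L^2(0,1)$, let $\mathcal L(w)$ be the law with quantile function $w$, and put

$$\Sigma(w)=\int_0^1\!\!\int_0^1\log|w(x)-w(x')|\,dx\,dx'.$$

Let $\sigma_s$ be the centered semicircle law with variance $s$, and let $\boxplus$ denote free convolution. Thus $\mu\boxplus\sigma_s$ is the limiting spectrum of a large matrix with spectrum $\mu$ plus an independent Wigner matrix with spectrum $\sigma_s$.

**Theorem 2.1.** *There is a universal constant $\gamma$, with $0.15<\gamma\le2^{-1/2}$, such that the following holds under Assumption A. Let $w$ be the unique nondecreasing minimizer of*

$$\int_0^1(w-\theta)^2\,dx-\gamma\,\Sigma(w). \tag{2.1}$$

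*For $0\le\tau\le1$, let $u^0(\cdot,\tau)$ be the quantile function of $\mathcal L(\tau w)\boxplus\sigma_{\gamma\tau(1-\tau)}$. Then*

$$\sup_t\int_0^1\Big|\sqrt n\,\big[\tilde F_{\lceil kx\rceil}(t)-F(t)/k\big]-u^0(x,F(t))\Big|\,dx\xrightarrow{P}0 .$$

For equal risks the convergence is also uniform over the causes. Let $q:[0,1]\to[-1,1]$ be the quantile function of the density $(2/\pi)\sqrt{1-y^2}$.

**Theorem 2.2.** *If $F_1=\dots=F_k$, $k\to\infty$ and $k^2/n\to0$, then*

$$\max_{1\le j\le k}\ \sup_t\Big|\sqrt n\,\big[\tilde F_j(t)-F_j(t)\big]-\sqrt{2\gamma\,(1-S(t)^2)}\;q(j/k)\Big|\xrightarrow{P}0 .$$

From now on Assumption A holds, $n$ is large, and $C$ denotes constants that do not depend on $n$. We complete the probability space, so that the infima below are measurable and near-minimizers can be selected measurably.

## 3. The likelihood as an energy

Put $\varepsilon=k/\sqrt n$. For $0\le s\le k$ define

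$$N_j(s)=\#\{i:kF(T_i)\le s,\ \delta_i=j\},\qquad W_j(s)=\varepsilon N_j(s)-s/\varepsilon,\qquad d\nu_j=\varepsilon^2dN_j .$$

Then $EW_j(s)=\theta_js$ and $\nu_j(0,s]=s+\varepsilon W_j(s)$. We write $f(J)$ for the increment of $f$ over an interval $J=[s_0,s_1]$. Integrals over $J$ exclude $s_0$.

The centered count in $(s_0,s]$, divided by the probability that a given observation is not counted there, is a martingale in $s$. If $m=EN_j(J)\ge m_0>0$, Doob's inequality and the binomial moment bounds therefore give

$$E\sup_{s\in J}\big|(N_j-EN_j)([s_0,s])\big|^{2l}\le C(l,m_0)\,m^l,\qquad l=1,2,\dots \tag{3.1}$$

Taking $l=2$, we obtain

$$\max_j\sup_s|W_j(s)-\theta_js|=O_P(k^{3/4}). \tag{3.2}$$

A *path* for cause $j$ is a function $X(s)=\varepsilon G(s)-s/\varepsilon$, where $G$ is nondecreasing and right-continuous. Its *correction* is $h=X-W_j=\varepsilon(G-N_j)$, and its *energy* is

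$$e_j(X;J)=2\Big[G(J)-\int_J(1+\log\Delta G)\,dN_j\Big]\in[0,\infty].$$

The energy is additive in $J$, and adding a constant to $X$ does not change it. A *configuration* is a family of paths $X_1\le\dots\le X_k$. Its energy is $\mathcal E(X)=\sum_je_j(X_j;[0,k])$.

Among the multiples of $(G_1,\dots,G_k)$, the energy is least when the total mass is $n$. For that mass it equals minus twice the log likelihood, up to a constant. So the NPMLE corresponds to a configuration $\tilde X$ that minimizes $\mathcal E$ subject to $X_j(0)=0$ for all $j$, and

$$\sqrt n\,\big[\tilde F_j(t)-F(t)/k\big]=\tilde X_j(kF(t))/k. \tag{3.3}$$

**Lemma 3.1.** *The following hold for a fixed cause and interval, which we omit from the notation.*

(a) $e(X\vee Y)+e(X\wedge Y)\le e(X)+e(Y)$.

(b) *If $y$ is measurable and $\varepsilon|y|\le1/2$, then*
$$e(X)\ge2\int y\,dh-\int y^2(1+2\varepsilon|y|)\,d\nu .$$
*In particular, for $0<K\le1/(2\varepsilon)$,*

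$$\int_J|dh|\le\frac{e(X)}{2K}+K\nu(J). \tag{3.4}$$

(c) *If $dh=v\,d\nu$ and $\varepsilon|v|\le1/2$, then $W+h$ is a path with energy at most $\int v^2(1+2\varepsilon|v|)\,d\nu$.*

(d) *If $v$ is a constant and $\varepsilon|v|\le1/2$, then $X\mapsto(1+\varepsilon v)X+vs$ is a bijection of paths. It adds $2v\,h(J)+b$ to the energy, where $b\in[0,2v^2\nu(J)]$ does not depend on $X$.*

*Proof.* The jumps of $G\vee G'$ and $G\wedge G'$ lie between those of $G$ and $G'$ and have the same sum. Concavity of the logarithm gives (a).

For (b), discard the mass of $G$ off the observations and minimize over each jump:

$$e-2\int y\,dh\ge2\int\big[(1-\varepsilon y)(\Delta G-1)-\log\Delta G\big]dN\ge2\int[\varepsilon y+\log(1-\varepsilon y)]\,dN .$$

Now use $z-\log(1+z)\le z^2/2+|z|^3$ for $|z|\le1/2$. The choice $y=K\,\mathrm{sign}(dh)$ gives (3.4).

In (c) we have $dG=(1+\varepsilon v)dN$. The map in (d) multiplies $G$ by $1+\varepsilon v$, so $b=2N(J)[\varepsilon v-\log(1+\varepsilon v)]$. The same elementary inequality gives both bounds. ∎

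**Lemma 3.2.** *Let $r>0$, and let $J\subset[0,k]$ have length $\ell\ge1$. There is a path $Y$ for cause $j$ that equals $\theta_js$ at both ends of $J$, satisfies $|Y(s)-\theta_js|\le r\sqrt\ell$ on $J$, and has $E\,e_j(Y;J)^2\le C(r)$.*

*Proof.* Let $m=EN_j(J)$, so that $1\le m\le2\ell/\varepsilon^2$. After changing $r$, it suffices to take $r\le1$ and construct $G$ equal to $EN_j$ at the ends, with $|G-EN_j|\le r\sqrt m$.

Consider the levels $i\ge0$ with $2^i\le2\sqrt m/r$. At level $i$, cut $J$ into $2^i$ equal pieces. Call the level good if, on every piece, $N_j-EN_j$ stays within $r\sqrt m/4$ of its initial value. By (3.1) with $l=17$, level $i$ is bad with probability at most $C2^{-16i}$.

At the first good level, the count $N_*$ in each piece is between $1/2$ and $3/2$ times $m2^{-i}$. Give each observation in the piece the mass $m2^{-i}/N_*$. Then $|G-EN_j|\le r\sqrt m/2$. The energy of the piece is at most $2(N_*-m2^{-i})^2/N_*\le2^i$, so the total is at most $4^i$.

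With probability at most $Cm^{-8}$, no level is good. In that case give each observation the mass $r\sqrt m/(N_j(J)+1)$, and spread the rest of the mass $m$ uniformly. The energy is at most $C(m+N_j(J)^2)$, whose fourth moment is at most $Cm^8$. By the Cauchy–Schwarz inequality this case contributes $O(1)$ to $Ee_j^2$. The other cases contribute at most $1+C\sum_i16^{i+1}2^{-16i}$. ∎

## 4. Brownian case

Let $B_1,B_2,\dots$ be independent standard Brownian motions. A *box* is a set $Q=I\times J$, where $I$ is an interval of integers, and $|Q|=\#I\cdot|J|$. In this section a configuration on $Q$ is an ordered family $X_j=B_j+h_j$, $j\in I$, with absolutely continuous $h_j$. For $a\ge0$ put

$$\mathcal D=\sum_{j\in I}\int_Jh_j'^2,\qquad \mathcal A=\int_J(X_{\max I}-X_{\min I}),\qquad \mathcal M(Q,a)=\inf_X(\mathcal D+a\mathcal A).$$

The construction of Lemma 3.2 applies to $B_j$ on each unit interval: allow all levels, and subtract the linear interpolant at the first good one. For any $r>0$ this gives *reference paths* that vanish at the integers and stay in $[-r,r]$. Their energy on each unit interval has second moment at most $C(r)$.

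**Lemma 4.1.** *There is a constant $c$, with $0.0744<c\le\pi^2/6$, such that for every $a>0$, as both sides of $Q$ tend to infinity,*

$$\frac{\mathcal M(Q,a)}{|Q|}\to M(a):=\min_{d>0}\Big(\frac c{d^2}+ad\Big)\quad\text{in }L^1 .$$

*Proof.* Define $M(a)$ as the supremum of $E\mathcal M(Q,a)/|Q|$ over boxes with $|J|\ge1$. Reference paths with $r=1/2$, placed at the heights $j$, show that it is finite.

The nonnegative quantity $\mathcal M$ is superadditive over disjoint sub-boxes, and its values on them are independent. Pack a large box with copies of one that nearly attains the supremum. The law of large numbers shows that $(M(a)-\mathcal M/|Q|)^+\to0$ in $L^1$. Since $E\mathcal M/|Q|\le M(a)$, convergence in $L^1$ follows.

Brownian scaling shows that $\mathcal M(I\times b^2J,a)$ and $\mathcal M(I\times J,b^3a)$ have the same law. Hence $M(a)=M(1)a^{2/3}$. This is the stated formula, with $c=4M(1)^3/27$.

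For the lower bound take $J=[0,1]$, and put $f_j=h_{j+1}-h_j$ and $\beta_j=B_{j+1}-B_j$. Then $\mathcal D\ge\frac14\sum\|f_j'\|_2^2$. The order restriction at a minimum of $\beta_j$ gives $\int f_j\ge-\min\beta_j-\|f_j'\|_2/\sqrt3$. Therefore

$$\tfrac14\|f_j'\|_2^2+\int(\beta_j+f_j)\ge\int\beta_j-\min\beta_j-\tfrac13 .$$

Summing and taking expectations yields $M(1)\ge2/\sqrt\pi-1/3$, so $c>0.0744$.

Lifshits and Podchishchailov [10] proved that the least value of $\int_0^\ell h'^2$ needed to keep $B+h$ in a strip of width $d$, divided by $\ell$, converges to $\pi^2/(6d^2)$. Stacking such strips gives $M(a)\le\pi^2/(6d^2)+ad$ for every $d$. Thus $c\le\pi^2/6$. ∎

The constant of Theorem 2.1 is

$$\gamma=\sqrt{3c}/\pi. \tag{4.1}$$

We next show that the energy density $c/d^2$ can be attained with boundary conditions that allow boxes to be joined. Let $Q_L=\{1,\dots,L\}\times[0,L]$. Let $\mathcal K(L,d)$ be the infimum of $\mathcal D$ over configurations on $Q_L$ with

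$$X_j(0)=X_j(L)=jd,\qquad d/2<X_1<\dots<X_L<(L+1/2)d. \tag{4.2}$$

**Lemma 4.2.** *For $d\ge d_0>0$ we have $E\mathcal K(L,d)\le C(d_0)L^2$, and $\limsup_{L\to\infty}E\mathcal K(L,d)/L^2\le c/d^2$.*

*Proof.* Let $Y_j$ be $jd$ plus a reference path with $r=d_0/8$. Then $Y$ satisfies (4.2), so $\mathcal K/L^2$ is bounded in $L^2$. It remains to show that $\mathcal K/L^2\le c/d^2+o_P(1)$. Convex combinations with $Y$ show that weak inequalities may be allowed in (4.2).

Put $a=2c/d^3$, so that $M'(a)=d$ and $M(a)-ad=c/d^2$. Let $X$ attain $\mathcal M(Q_L,a)$ to within 1. Fix $x_1<x_2$ and $\tau>0$, and consider

$$Q'=I\times[0,\tau L],\qquad I=\{j:x_1<j/L\le x_2\}.$$

The complement of $Q'$ consists of at most three boxes. Applying Lemma 4.1 to them and to $Q_L$, we find that $\mathcal D+a\mathcal A\le M(a)|Q'|+o_P(L^2)$ on $Q'$. For every $a'>0$ we also have $\mathcal D+a'\mathcal A\ge M(a')|Q'|-o_P(L^2)$ there. Letting $a'$ approach $a$ from both sides gives

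$$\mathcal A/|Q'|\xrightarrow{P}d,\qquad\mathcal D/|Q'|\xrightarrow{P}c/d^2\qquad\text{on }Q'. \tag{4.3}$$

Let $\bar v$ be the mean of the $h_j'$ over $Q'$. Subtracting $\bar vs$ from every path on $Q'$ preserves the order and $\mathcal A$, and lowers $\mathcal D$ by $\bar v^2|Q'|$. Hence $\bar v\to0$ in probability. So the average of the $X_j$ over $I$ changes by $o_P(L)$ between times $0$ and $\tau L$. This holds uniformly in $\tau$, by the Cauchy–Schwarz inequality and the bounds $\mathcal D=O_P(L^2)$ and $\max_j\sup_{[0,L]}|B_j|=o_P(L)$.

Add a constant so that the time average of $X_1$ is $d$. By (4.3) and monotonicity in $j$, the time average of $X_j$ is $jd+o_P(L)$, uniformly in $j$. Each path lies between the averages over the blocks just below and just above it. Taking narrow blocks, we obtain, for every $\eta>0$,

$$\max_{\eta L\le j\le(1-\eta)L}\ \sup_s|X_j(s)-jd|=o_P(L).$$

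Put $\psi_j(s)=\frac d2\min(j-1,L-j,s,L-s)$. Both families $Y_j\pm\psi_j$ are ordered. The pointwise medians of $Y_j-\psi_j$, $X_j$ and $Y_j+\psi_j$ therefore satisfy the weak form of (4.2). With probability tending to one, they equal $X_j$ outside the layer $\{\psi<\eta dL/2\}$. Their energy is then at most that of $X$ plus the energies of $Y\pm\psi$ in the layer. The latter have expectation at most $C\eta L^2$ for large $L$. Use (4.3) with $Q'=Q_L$, and let $\eta\to0$. ∎

## 5. Convergence of the energy

We return to the data. Put $\bar X(x,\tau)=X_{\lceil kx\rceil}(k\tau)/k$ and $\|f\|_*=\sup_\tau\int_0^1|f(x,\tau)|\,dx$. Let $\mathcal U$ consist of the $u\in H^1([0,1];L^2(0,1))$ for which every $u(\cdot,\tau)$ is nondecreasing. Define

$$\mathcal I(u)=\iint\Big[(u_\tau-\theta)^2+\frac c{u_x^2}\Big]dx\,d\tau,$$

where $u_x$ is the almost everywhere derivative.

Fix $L$. Cut $\{1,\dots,k\}\times[0,k]$ into translates of $Q_L$, called *cells*, and $O(kL)$ leftover unit boxes. For $z=(x,\tau)\in(0,1)^2$, let $Q(z)$ be the cell that contains $(\lceil kx\rceil,k\tau)$. It exists for large $n$.

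The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ [2]. So the data in any two cells are within $o(1)$, in total variation, of independent Poisson processes. This has two consequences.

(i) For almost every $z$, the increments of the $W_j$ on $Q(z)$ converge weakly to $(B_j(s)+\theta(x)s)_{j\le L}$. When computing expectations we may assume, by Skorokhod's representation, that the convergence is uniform and almost sure. The $\nu_j$ then converge to Lebesgue measure on the cell.

(ii) If $\xi(Q)$ are uniformly integrable functions of the data in the respective cells, their average over the cells minus its expectation is $o_P(1)$. Indeed, after truncation the covariances for distinct cells tend to zero uniformly.

### 5.1. Lower bound

**Proposition 5.1.** *Every subsequence has a further subsequence along which the following holds almost surely. Any sequence of configurations with $\sup_x|\bar X(x,0)|$ and $\mathcal E(X)/k^2$ bounded has a subsequence along which $\bar X$ converges in $\|\cdot\|_*$. Each such limit $u$ belongs to $\mathcal U$ and satisfies $\mathcal I(u)\le\limsup\mathcal E(X)/k^2$.*

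*Proof.* Let $V$ and $A\ge0$ be smooth, with compact support in $(0,1)^2$. Put $V_j(s)=V(j/k,s/k)$ and $A_j(s)=A(j/k,s/k)$, and consider

$$\Phi(X)=\sum_j\Big[e_j(X_j)-2\int V_j\,dh_j+\int V_j^2(1+2\varepsilon|V_j|)\,d\nu_j\Big]+\sum_{j<k}\int A_j(X_{j+1}-X_j)\,ds .$$

Let $\xi(Q)$ be the infimum of the same expression over ordered paths on a cell $Q$, counting only the gaps inside $Q$. By Lemma 3.1(b), every bracket is nonnegative on every interval. Thus $\xi(Q)\ge0$ and $\Phi(X)\ge\sum_Q\xi(Q)$.

We claim that, under the representation in (i),

$$\liminf\xi(Q(z))\ge\mathcal M(Q_L,A(z)). \tag{5.1}$$

We may suppose that $A(z)>0$ and take near-minimizers with bounded values. Lemma 3.1(b) with $y=2V_j$ shows that their energies are bounded. By (3.4), with $K$ arbitrary, the $h_j$ have bounded variation and are asymptotically equicontinuous. The integrals of the gaps are bounded too. After adding a common constant, the $h_j$ therefore converge uniformly along a subsequence to continuous functions $h_j^\infty$, and the $B_j+h_j^\infty$ are ordered.

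Apply Lemma 3.1(b) with step functions $y$, and take the supremum over $y$. This shows that $h_j^\infty$ is absolutely continuous and that $\liminf e_j\ge\int(h_j^{\infty\prime})^2$. The lower limit of the values is thus at least

$$\sum_j\int\big(h_j^{\infty\prime}-V(z)\big)^2+A(z)\,\mathcal A .$$

Subtracting the common drift $V(z)s$ proves (5.1).

Apply (ii) to $\xi\wedge K$, and use Fatou's lemma in both the expectation and $z$. Then let $K\to\infty$ and $L\to\infty$. With $M(0)=0$, Lemma 4.1 gives

$$k^{-2}\inf_X\Phi(X)\ge\iint M(A)-o_P(1). \tag{5.2}$$

Choose a subsequence along which, almost surely, the left side of (3.2) is $o(k)$ and (5.2) holds with $o(1)$ for a countable dense family of pairs $(V,A)$.

Now take configurations as in the statement. Summing (3.4) over a set $I$ of causes gives

$$k^{-2}\sum_{j\in I}\int_J|dh_j|\le\frac CK+K\Big(\frac{\#I\,|J|}{k^2}+o(1)\Big).$$

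So the functions $\bar X(\cdot,\tau)$ are uniformly integrable, and they are asymptotically equicontinuous in $\tau$ as elements of $L^1$. They are also monotone in $x$. The theorems of Helly and Arzelà–Ascoli give a convergent subsequence, with a limit $u\in C([0,1];L^1)$.

Integrate and sum by parts in $\Phi$, and pass to the limit in (5.2). With derivatives in the sense of distributions, we get

$$\limsup\frac{\mathcal E(X)}{k^2}\ge\Big[2\langle\partial_\tau u-\theta,V\rangle-\iint V^2\Big]+\Big[\iint M(A)-\langle\partial_xu,A\rangle\Big].$$

The supremum of the first bracket is $\iint(u_\tau-\theta)^2$, and its finiteness shows that $u\in\mathcal U$.

In the second bracket, $\partial_xu$ is a positive Radon measure whose absolutely continuous part has density $u_x$. By approximation we may use any bounded Borel $A\ge0$ with compact support. Take $A=K\wedge(2c/u_x^3)$ on a compact set, but $A=0$ on a null set that carries the singular part. As $K$ and the compact set increase, the bracket increases to $\iint c/u_x^2$. ∎

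### 5.2. Upper bound

**Proposition 5.2.** *Let $u$ be smooth on $[0,1]^2$, with $u_x\ge d_0>0$. There are configurations with $X_j(0)=k\,u((j-\frac12)/k,0)$ and $\mathcal E(X)/k^2\le\mathcal I(u)+o_P(1)$.*

*Proof.* Put $U_j(s)=k\,u((j-\frac12)/k,s/k)$, also for half-integers $j$. For a cell or leftover box $Q=I\times J$, let $\zeta(Q)$ be the infimum of the energy over ordered paths that equal $U_j$ at both ends of $J$ and lie between $U_{\min I-1/2}$ and $U_{\max I+1/2}$. Such families join to form a configuration. It therefore suffices to bound $\sum_Q\zeta(Q)$.

On $J$, the function $U_j$ is within $O(L^2/k)$ of its chord. Take the path of Lemma 3.2 with $r\sqrt{|J|}=d_0/8$. By Lemma 3.1(d) with a bounded $v$, and the addition of a constant, we can give it the endpoints of that chord. It then stays between $U_{j-1/2}$ and $U_{j+1/2}$. Hence $E\zeta(Q)^2\le C(L,u)$. In particular the leftover boxes contribute $o_P(k^2)$.

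Fix $z$ as in (i), and put $d=u_x(z)$ and $v=u_\tau(z)-\theta(x)$. After recentering, $U_j$ converges uniformly on $Q(z)$ to $jd+u_\tau(z)s$. Let $B+h$ satisfy (4.2). Since the inequalities are strict, we may take the $h_j$ continuously differentiable, at an arbitrarily small cost in $\mathcal D$.

Start the $j$th path at $U_j$, and give it the correction with differential $(h_j'+v+b_j)\,d\nu_j$. Here the constants $b_j\to0$ are chosen to match the final values. These paths converge uniformly to $B_j+h_j+u_\tau(z)s$, so they are eventually admissible. Lemma 3.1(c) gives

$$\limsup\zeta(Q(z))\le\mathcal K(L,d)+v^2L^2-2v\sum_{j\le L}B_j(L).$$

Uniform integrability and (ii) now yield

$$k^{-2}\sum_Q\zeta(Q)\le\iint\big[(u_\tau-\theta)^2+L^{-2}E\mathcal K(L,u_x)\big]+o_P(1).$$

Let $L\to\infty$ and apply Lemma 4.2. ∎

## 6. The limiting problem

### 6.1. The logarithmic energy

A quantile function $f\in L^2$ satisfies $\int f_x^{-2}<\infty$ exactly when $\mathcal L(f)$ has a density $\rho\in L^3$. In that case $\rho(f)=1/f_x$ almost everywhere. Put $H\rho(y)=\mathrm{p.v.}\int\rho(y')(y-y')^{-1}dy'$ and $\mathcal Hf=(H\rho)\circ f$. We need the following standard identities (compare [8, 19]):

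$$\int(\mathcal Hf)^2=\frac{\pi^2}3\int f_x^{-2},\qquad\int f\,\mathcal Hf=\frac12,\qquad\Big[\Sigma(u(\cdot,\tau))\Big]_{\tau_1}^{\tau_2}=2\int_{\tau_1}^{\tau_2}\!\!\int u_\tau\,\mathcal Hu. \tag{6.1}$$

The third holds for $u\in\mathcal U$ with $\mathcal I(u)<\infty$.

For the first, note that $(H\rho-i\pi\rho)^3$ belongs to the Hardy space $H^1$ and so has integral zero. Take its imaginary part.

For the other two, replace $\log|y|$ by $\frac12\log(y^2+\eta^2)$, and let $H_\eta$ have the kernel $y/(y^2+\eta^2)$. The third identity then becomes the ordinary chain rule. The integral in the second tends to $1/2$ as $\eta\to0$, by symmetrization. By the theorem of M. Riesz and Hölder's inequality, $\int(H_\eta\rho-H\rho)^2\rho$ tends to zero and is at most $C\int\rho^3$. We may therefore let $\eta\to0$. Since $\Sigma(u(\cdot,\tau))$ is finite for almost every $\tau$, this argument also shows that it is finite for every $\tau$.

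For $0\le\kappa\le1$ and nondecreasing $f\in L^2$, put

$$\mathcal J_\kappa(f)=\int\Big(\frac{f^2}{1+\kappa}-2\theta f\Big)-\gamma\Sigma(f).$$

On this cone $-\Sigma$ is convex, and it is lower semicontinuous by Fatou's lemma. So $\mathcal J_\kappa$ is strongly convex. It has a unique minimizer $w_\kappa$, which is continuous in $\kappa$ as an element of $L^2$, and $w_0=w$. For $\theta=0$ this is the classical equilibrium problem with a quadratic field [16], and the minimizer is $\sqrt{2\gamma(1+\kappa)}\,q$.

The $w_\kappa$ are uniformly bounded. To see this, let $\mathcal J^+$ be $\mathcal J_\kappa$ with $\theta$ replaced by the constant $\|\theta\|_\infty$. Its minimizer $w^+$ is a translate of the function just given. As in Lemma 3.1(a), concavity of the logarithm gives

$$\mathcal J_\kappa(w_\kappa\wedge w^+)+\mathcal J^+(w_\kappa\vee w^+)\le\mathcal J_\kappa(w_\kappa)+\mathcal J^+(w^+).$$

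By uniqueness, $w_\kappa\le w^+$. The lower bound is symmetric.

### 6.2. The minimizer

We use the following facts about a compactly supported law $\mu$ (Biane [3], Voiculescu [19]). The law $\mu\boxplus\sigma_s$ is supported within $2\sqrt s$ of the support of $\mu$, and it is weakly continuous in $(\mu,s)$. For $s>0$ its Cauchy transform $g(y,s)$ extends continuously to real $y$ and satisfies $|g|\le s^{-1/2}$. In the upper half-plane it solves $g_s+gg_y=0$. Finally, free convolution with $\sigma_s$ does not decrease $\Sigma$ (Szarek and Voiculescu [18]).

The function $u^0$ has $\mathcal I(u^0)=\infty$, because all its curves start at the same point. We therefore move the time origin. For $0<\kappa\le1$, let $f(\cdot,s)$ be the quantile function of $\mathcal L(w_\kappa/(1+\kappa))\boxplus\sigma_s$, and define

$$u^\kappa(x,\tau)=(\tau+\kappa)\,f\Big(x,\frac\gamma{\tau+\kappa}-\frac\gamma{1+\kappa}\Big).$$

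The facts above give

$$|u^\kappa(x,\tau)|\le C\sqrt{\tau+\kappa},\qquad\|u^\kappa-u^0\|_*\to0\quad\text{as }\kappa\to0. \tag{6.2}$$

**Lemma 6.1.** *For $0<\kappa\le1$ we have $\mathcal I(u^\kappa)<\infty$, and $u^\kappa$ is the unique minimizer of $\mathcal I$ among the $u\in\mathcal U$ with $u(\cdot,0)=u^\kappa(\cdot,0)$.*

*Proof.* The imaginary part of the equation for $g$ gives $\rho_s+(\rho H\rho)_y=0$ weakly, where $\rho$ is the density of $\mathcal L(f(\cdot,s))$. The corresponding distribution function $D$ is therefore locally Lipschitz for $s>0$, with $D_s=-\rho H\rho$. For smooth $\varphi$,

$$\frac d{ds}\int\varphi f\,dx=-\int\varphi(D)D_s\,dy=\int\varphi\,\mathcal Hf\,dx .$$

Thus $f_s=\mathcal Hf$. By (6.1), for $0<s_1<s_2$,

$$2\int_{s_1}^{s_2}\!\!\int(\mathcal Hf)^2=\Sigma(f(\cdot,s_2))-\Sigma(f(\cdot,s_1))\le\Sigma(f(\cdot,s_2))-\Sigma(f(\cdot,0))<\infty .$$

Letting $s_1\to0$ shows that $u^\kappa\in\mathcal U$ and $\mathcal I(u^\kappa)<\infty$. The equation for $f$ becomes

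$$u^\kappa_\tau=\frac{u^\kappa}{\tau+\kappa}-\gamma\,\mathcal Hu^\kappa. \tag{6.3}$$

Now let $\mathcal I(u)<\infty$. By (4.1) and (6.1), $c\int u_x^{-2}=\gamma^2\int(\mathcal Hu)^2$. Expanding the square below and using the other two identities in (6.1), we find

$$\mathcal I(u)=\iint\Big(u_\tau-\frac u{\tau+\kappa}+\gamma\,\mathcal Hu\Big)^2+\mathcal J_\kappa(u(\cdot,1))+C_0,$$

where $C_0$ depends on $u$ only through $u(\cdot,0)$. For $u=u^\kappa$ the first term vanishes by (6.3), and the second is minimal because $u^\kappa(\cdot,1)=w_\kappa$. Uniqueness holds because $\mathcal I$ is convex, and strictly convex in $u_\tau$. ∎

### 6.3. Proof of Theorem 2.1

Fix $\kappa\in(0,1]$. Extend $u^\kappa$ by reflection at $\tau=0$ and $\tau=1$. Let $\varphi_\eta$ be a smooth probability density, even in each variable, with compact support in $(-\eta,\eta)^2$. The function

$$u(x,\tau)=(u^\kappa*\varphi_\eta)\big(\eta+(1-2\eta)x,\ \tau\big)+\eta x$$

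satisfies the conditions of Proposition 5.2. As $\eta\to0$, its time derivative and its initial value converge in $L^2$ to those of $u^\kappa$. Jensen's inequality gives $\iint u_x^{-2}\le(1-2\eta)^{-3}\iint(u^\kappa_x)^{-2}$.

Letting $\eta\to0$ slowly with $n$, we obtain configurations $Y$ such that

$$\bar Y(\cdot,0)\to u^\kappa(\cdot,0)\ \text{in }L^1,\qquad|\bar Y(\cdot,0)|\le r:=C\sqrt\kappa,\qquad\mathcal E(Y)/k^2\le\mathcal I(u^\kappa)+o_P(1).$$

Put $X^+=Y\vee(\tilde X-kr)$ and $X^-=Y\wedge(\tilde X+kr)$. Both have the initial values of $Y$. All paths of $Y\wedge(\tilde X-kr)$ start at $-kr$, so its energy is at least $\mathcal E(\tilde X)$. Lemma 3.1(a) then gives $\mathcal E(X^+)\le\mathcal E(Y)$. In the same way $\mathcal E(X^-)\le\mathcal E(Y)$.

Proposition 5.1 and Lemma 6.1 now imply that $\|\bar X^\pm-u^\kappa\|_*\to0$ in probability. Since $X^--kr\le\tilde X\le X^++kr$, the theorem follows from (3.3) and (6.2) on letting $\kappa\to0$. ∎

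## 7. The extreme curves

We now prove Theorem 2.2. Here every $\theta_j$ is zero, so $w=\sqrt{2\gamma}\,q$. The free convolution of two semicircle laws is a semicircle law whose variance is the sum of theirs. Hence

$$u^0(x,\tau)=R(\tau)q(x),\qquad R(\tau)=\sqrt{2\gamma\tau(2-\tau)} .$$

This function is uniformly continuous, and $\tilde X_j$ is monotone in $j$. Theorem 2.1 therefore gives uniform convergence for $\eta k\le j\le(1-\eta)k$, for every $\eta>0$. It remains to rule out outlying curves.

Fix $v\ge0$. Put $\alpha=1+\varepsilon v\le2$, and for $0\le l<k$ let $\beta_l=\sup_s[\tilde X_{k-l}(s)-vs]\ge0$. We claim that

$$E\big[\beta_{\lfloor l/2\rfloor}-\beta_l\big]\le C\sqrt{kl},\qquad1\le l<k. \tag{7.1}$$

Let $r=\sqrt{k/l}$. For each $j>k-l$, join $l$ paths from Lemma 3.2 on consecutive intervals of length $k/l$. This gives $Y_j$ with $Y_j(0)=0$, $|Y_j|\le r$ and $Ee_j(Y_j)\le Cl$. The paths

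$$Z_j(s)=\alpha Y_j(s)+vs+\beta_l+4r(j-k+l),\qquad j>k-l,$$

are ordered, lie above $\tilde X_{k-l}$, and start above 0. Replacing the top $l$ paths of $\tilde X$ by $\tilde X_j\wedge Z_j$ cannot lower the energy. By Lemma 3.1(a), with sums over $j>k-l$,

$$\sum e_j(\tilde X_j\vee Z_j)\le\sum e_j(Z_j).$$

Write $\tilde X_j\vee Z_j=Z_j+\alpha f_j$, where $f_j\ge0$ and $f_j(0)=0$. Lemma 3.1(d) turns the last inequality into

$$\sum e_j(Y_j+f_j)+2v\sum f_j(k)\le\sum e_j(Y_j).$$

By (3.4) with $K=1/r$,

$$0\le m_j:=\sup_s(Y_j+f_j)\le\sup_s|W_j|+\frac r2\,e_j(Y_j+f_j)+\frac{\nu_j(0,k]}r .$$

So the average of the $m_j$ has expectation at most $C\sqrt{kl}$. For each of the at least $l/2$ indices $j\ge k-\lfloor l/2\rfloor$, we have $\beta_{\lfloor l/2\rfloor}\le\beta_l+4rl+2m_j$. Averaging over them proves (7.1).

Summing (7.1) over successive halvings of $l=\lfloor\eta k\rfloor$ gives $E[\beta_0-\beta_l]\le C\sqrt\eta\,k$. We already know that $\beta_l/k\le\max_\tau[R(\tau)-v\tau]+o_P(1)$. Letting $\eta\to0$, we obtain, uniformly in $\tau$,

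$$\tilde X_k(k\tau)/k\le v\tau+\max_{\tau'}[R(\tau')-v\tau']+o_P(1).$$

The function $R$ is continuous, concave and nondecreasing. By Dini's theorem, minima of finitely many of these lines approximate it uniformly. Hence $\tilde X_k(k\tau)/k\le R(\tau)+o_P(1)$ uniformly.

The same argument with $v\le0$, and with barriers below the bottom $l$ paths, gives $\tilde X_1(k\tau)/k\ge-R(\tau)-o_P(1)$. There $f_j\le0$, so the term $2v\sum f_j(k)$ is again nonnegative. Monotonicity in $j$ and (3.3) complete the proof. ∎

## 8. Asymptotic bias and squared error

Isotonic regression does not increase the largest error [6]. So (3.2) shows that, under Assumption A, both $\hat F_j$ and $\hat F_j^*$ have error $o_P(n^{-1/2})$, uniformly in $j$ and $t$.

The NPMLE has a nonzero deterministic error on that scale, whatever the profile $\theta$. Indeed, differentiating (2.1) along the dilations of $w$ gives $\int(w-\theta)w=\gamma/2$, so $w\ne\theta$. By Theorem 2.1,

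$$n\sum_j[\tilde F_j(\infty)-p_j]^2\ge k\big(\|w-\theta\|_1^2-o_P(1)\big).$$

The same sum for the empirical CIFs has expectation at most 1.

For equal risks all three errors can be evaluated. Soloff et al. [17, Corollary 3.1] proved that the expected squared norm of the isotonic regression of an exchangeable vector is the sum of the second moments of its running averages. This, the binomial variance and Theorem 2.2 give, at each $t$,

$$nE\sum_j(\hat F_j^*-F_j)^2=\frac Fk\Big(\sum_{l=1}^k\frac1l-F\Big),\qquad nE\sum_j(\hat F_j-F_j)^2=F\Big(1-\frac Fk\Big),$$

$$n\sum_j(\tilde F_j-F_j)^2=k\Big[\frac\gamma2(1-S^2)+o_P(1)\Big].$$

Thus, where $F(t)>0$, imposing (1.1) pointwise divides the total squared error by a factor of order $k/\log k$. Imposing it through the likelihood multiplies that error by a factor of order $k$.

## 9. Conclusion

We have found the limiting error of the order restricted NPMLE for proportional CIFs within $O(n^{-1/2})$ of one another, throughout the range $k\to\infty$, $k=o(\sqrt n)$. The error is deterministic and is governed by a logarithmic repulsion. For equal risks it follows the semicircle law up to the extreme curves. In this setting the results give a strong reason to prefer the estimator of El Barmi and Mukerjee. We have characterized and bounded the constant $\gamma$, but have not evaluated it. We have not treated censored data or nonproportional CIFs.
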